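\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[round]{natbib}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{as}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}
\title{A Short Proof of Consistency for Sequential Sampling\\
under a Cost Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of sampling sequentially from finitely many unknown
populations when the long-run average sampling cost must respect a budget.
Burnetas and Kanavetas showed that solving the estimated linear program,
outside a sparse set of forced selections, attains the complete information
value almost surely whenever the means are finite. We give a short proof of
this theorem in full generality. It uses no linear programming theory and no
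case analysis, and the only probabilistic limit theorem it quotes is the
strong law for i.i.d.\ variables. We also show that convergence in
expectation holds without further assumptions.
\end{abstract}

\section{Introduction}

This paper concerns an experimenter who draws one sample per period from one
of $k$ populations. The sampling costs are known and the outcome
distributions are not. The aim is to make the long-run average outcome as
large as possible while keeping the expected average cost within a budget.
If the means were known, the best sampling probabilities would be given by a
linear program. A policy that respects the budget and attains the value of
this program without knowing the means is called consistent.

The problem belongs to the multi-armed bandit literature. \cite{rob52}
obtained a consistent policy for two populations without costs, by selecting
the apparently better one except along two sparse sequences of periods.
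\cite{lr85} determined the optimal growth rate of the expected loss in
parametric models. \cite{bk12} carried the construction of Robbins over to
the constrained problem, and proved that it is consistent for all
distributions with finite means. Later, \cite{bkk17,bkk25} obtained
asymptotically optimal policies under constraints imposed in every period.
These are different policies, analyzed under stronger distributional
assumptions.

The only earlier proof of the consistency theorem that we know of is the
original one. It classifies the basic feasible solutions (BFS) of the linear
program, and uses dual variables and reduced costs to show that accurate
estimates rule out every nonoptimal BFS. It then sorts the outcomes by the
BFS in use and applies the strong law to each of these adaptively selected
subsamples, distinguishing whether the BFS is used finitely or infinitely
often.

Our contribution is a proof that needs none of these steps. We never ask
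which solution the policy is using. We only bound its true value, which takes
one line. We also sort the outcomes by population, so that the strong law is
applied only to the $k$ sequences that are i.i.d.\ by hypothesis. What
remains is the noise in the selections, which is bounded and is handled by a
second moment.

The individual devices are known. Comparing the apparently best action with
the truly best one through the estimation error is the method of \cite{yz02}
for unconstrained bandits with covariates; see also \cite{ay19}. Writing the
total outcome population by population is customary, as in \cite{ck15}.
Centering the selection counts at the summed selection probabilities is
standard for adaptive clinical trials, where it is used to prove convergence
to a target allocation \citep{mpg01,bz15}. Finally, the proof of
Lemma~\ref{lem} is the argument of \cite{raj32} for uncorrelated variables;
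see \citet[Theorem 5.1.2]{chung}.

Section 2 sets up the model. Section 3 defines the policy and contains the
entire proof. Section 4 treats convergence in expectation, and Section 5
notes two extensions.

\section{Model description}

The model is that of \cite{bk12}. The $m$th sample taken from population
$j\in\{1,\ldots,k\}$ has outcome $X_{j,m}$ and costs $c_j$. For each $j$ the
variables $X_{j,1},X_{j,2},\ldots$ are i.i.d.\ with mean $\mu_j$. The
populations are numbered so that $c_1\le\cdots\le c_k$, and the budget per
period is a number $C_0\ge c_1$. We write $\mu$ and $c$ for the vectors of
means and costs.

\subsection{Complete information framework}

The sampling probabilities that respect the budget form the nonempty compact
convex set
\[
Q=\Big\{x\in\mathbb{R}^k:\ x\ge0,\ \sum_{j=1}^k x_j=1,\ c\cdot x\le C_0\Big\}.
\]
The complete information value is
\[
z^*=\max_{x\in Q}\ \mu\cdot x .
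\]
We fix a maximizer $x^*$, which need not be unique.

\subsection{Incomplete information framework}

The experimenter knows only the following about the distributions.

\begin{as}\label{as}
The populations are independent, and $E|X_{j,1}|<\infty$ for every $j$.
\end{as}

Denote by $A_t$ the population chosen in period $t$, and let
$T_n(j)=\sum_{t=1}^n 1\{A_t=j\}$. The history $h_t$ consists of the
selections and outcomes of periods $1,\ldots,t-1$. An adaptive policy
specifies probability vectors $p_t$, measurable functions of $h_t$, such that
\[
P(A_t=j\mid h_t)=p_{t,j}.
\]
The total outcome and the total cost of the first $n$ periods are
\[
S_n=\sum_{j=1}^k\sum_{m=1}^{T_n(j)}X_{j,m},
\qquad
C_n=\sum_{t=1}^n c_{A_t},\qquad n\ge1 .
\]

\begin{defn}
A policy is feasible when $\limsup_{n}E(C_n)/n\le C_0$ for all distributions
satisfying Assumption~\ref{as}.
\end{defn}

\begin{defn}
A feasible policy is consistent when $S_n/n\to z^*$ a.s.\ for all
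distributions satisfying Assumption~\ref{as}.
\end{defn}

We will use Kolmogorov's strong law: if $Y_1,Y_2,\ldots$ are i.i.d.\ and
$E|Y_1|<\infty$, then $(Y_1+\cdots+Y_m)/m\to E(Y_1)$ a.s.

\section{Construction of a consistent policy}

The policy of \cite{bk12} is built from three choices.

The first is a strongly consistent estimator for each population, that is,
functions $\hat\mu_{j,m}$ of $X_{j,1},\ldots,X_{j,m}$ with
$\hat\mu_{j,m}\to\mu_j$ a.s.\ as $m\to\infty$. The initial values
$\hat\mu_{j,0}$ are arbitrary. The vector of estimates available in period
$t$ is $\hat\mu(t)=(\hat\mu_{j,T_{t-1}(j)})_{j=1}^k$.

The second is a collection of $k$ disjoint, nonrandom sequences of positive
integers $(\tau_{j,m})_{m\ge1}$, which are sparse in the sense that
\begin{equation}\label{eq:sparse}
\tau_{j,m}/m\to\infty\quad\text{as }m\to\infty,\qquad j=1,\ldots,k.
\end{equation}
The periods $\tau_{j,m}$ are called forced.

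The third is, for each $t$, a maximizer $\hat x_t$ of $\hat\mu(t)\cdot x$
over $x\in Q$, chosen as a measurable function of $h_t$. \cite{bk12} take an
optimal BFS, whereas we allow any maximizer. This also covers random
tie-breaking, since a mixture of maximizers is a maximizer.

Policy $\pi^0$ samples population $j$ in the periods $\tau_{j,m}$, and uses
$p_t=\hat x_t$ in all periods that are not forced.

\begin{thm}[Burnetas and Kanavetas]\label{thm}
For every choice of the estimators, the sparse sequences and the maximizers,
$\pi^0$ is feasible and consistent.
\end{thm}

The proof needs one auxiliary fact, namely that selection counts follow the
summed selection probabilities.

\begin{lem}\label{lem}
Under any adaptive policy, $T_n(j)=\sum_{t=1}^n p_{t,j}+o(n)$ a.s.\ for
every $j$.
\end{lem}

\begin{proof}
Put $D_t=1\{A_t=j\}-p_{t,j}$ and $M_n=D_1+\cdots+D_n$. We have $|D_t|\le1$
and $E(D_t\mid h_t)=0$. For $s<t$ the variable $D_s$ is a function of $h_t$,
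so $E(D_sD_t)=0$. Hence $E(M_n^2)\le n$, and
\[
E\sum_{m\ge1}\Big(\frac{M_{m^2}}{m^2}\Big)^2\le\sum_{m\ge1}\frac1{m^2}<\infty .
\]
The series on the left is therefore a.s.\ finite, so $M_{m^2}/m^2\to0$ a.s.
Taking $m=\lfloor\sqrt n\rfloor$ gives $|M_n|\le|M_{m^2}|+2m=o(n)$ a.s.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $N_n$ be the number of forced periods up to $n$. For any $R>0$,
\eqref{eq:sparse} gives $\tau_{j,m}\ge Rm$ for all but finitely many pairs
$(j,m)$, so $\limsup_n N_n/n\le k/R$. Thus $N_n=o(n)$. Since $p_t\in Q$ in
all other periods,
\[
E(C_n)=\sum_{t=1}^nE(c\cdot p_t)\le(n-N_n)C_0+N_nc_k=nC_0+o(n),
\]
and $\pi^0$ is feasible.

The forced periods make $T_n(j)\to\infty$ for every $j$ on every sample path.
Hence $\epsilon_t=\|\hat\mu(t)-\mu\|_\infty\to0$ a.s. As $\hat x_t$ and $x^*$
are probability vectors in $Q$, optimal for $\hat\mu(t)$ and $\mu$
respectively,
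\[
z^*\ \ge\ \mu\cdot\hat x_t\ \ge\ \hat\mu(t)\cdot\hat x_t-\epsilon_t
\ \ge\ \hat\mu(t)\cdot x^*-\epsilon_t\ \ge\ z^*-2\epsilon_t .
\]
So $\mu\cdot\hat x_t\to z^*$ a.s. It follows that, almost surely,
\begin{align*}
S_n&=\sum_{j=1}^k\mu_jT_n(j)+o(n)
 &&\text{by the strong law, as $n\ge T_n(j)\to\infty$,}\\
&=\sum_{t=1}^n\mu\cdot p_t+o(n)
 &&\text{by Lemma~\ref{lem},}\\
&=\sum_{t=1}^n\mu\cdot\hat x_t+o(n)
 &&\text{as the sums differ by at most $2\|\mu\|_\infty N_n$,}\\
&=nz^*+o(n)
 &&\text{as $\mu\cdot\hat x_t\to z^*$.}\qedhere
\end{align*}
\end{proof}

Both the estimators and the strong law are evaluated here at random sample
sizes. No independence is needed for this, because on each sample path a
convergent sequence keeps its limit along any indices that tend to infinity.

The proof also includes two points that the original leaves implicit. One is
feasibility. The other is the contribution to $S_n$ of the possibly unbounded
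outcomes from forced periods and from periods in which a nonoptimal solution
is used.

\section{Convergence in Expectation}

For their simulation study, \cite{bk12} assume bounded outcomes in order to
pass from almost sure convergence to convergence in expectation. Sorting the
outcomes by population shows that finite means are enough.

\begin{prop}
Under Assumption~\ref{as}, every consistent policy satisfies
$E|S_n/n-z^*|\to0$.
\end{prop}

\begin{proof}
Since $T_n(j)\le n$,
\[
\Delta_n:=\Big|\frac{S_n}{n}-z^*\Big|\ \le\
U_n:=|z^*|+\frac1n\sum_{j=1}^k\sum_{m=1}^n|X_{j,m}| .
\]
The mean $u=E(U_n)$ is finite and does not depend on $n$. Almost surely,
$U_n\to u$ by the strong law and $\Delta_n\to0$ by consistency. Fatou's
lemma, applied to $U_n-\Delta_n\ge0$, gives
$u\le u-\limsup_nE(\Delta_n)$.
\end{proof}

\section{Conclusion and Extensions}

We have derived the consistency theorem of \cite{bk12} from the strong law, a
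second moment bound and the definition of a maximizer. Ties and degenerate
solutions need no separate treatment, because only the numbers
$\mu\cdot\hat x_t$ have to converge, and not the vectors $\hat x_t$.

Two extensions follow from the same proof. First, $\pi^0$ respects the budget
asymptotically on almost every sample path, and not only in expectation.
Indeed, Lemma~\ref{lem} gives
\[
C_n=\sum_{j=1}^kc_jT_n(j)=\sum_{t=1}^nc\cdot p_t+o(n)\le nC_0+o(n)
\quad\text{a.s.}
\]

Second, the proof that $S_n/n\to z^*$ does not use the shape of $Q$. It
applies unchanged to any nonempty compact convex set of probability vectors,
and the feasibility bound applies to each linear cost constraint that holds
on this set. In particular, Theorem~\ref{thm} remains true for any number of
jointly satisfiable cost constraints.

\begin{thebibliography}{99}

\bibitem[Arya and Yang(2019)]{ay19}
S.~Arya and Y.~Yang.
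Randomized allocation with nonparametric estimation for contextual
multi-armed bandits with delayed rewards.
arXiv:1902.00819, 2019.

\bibitem[Baldi Antognini and Zagoraiou(2015)]{bz15}
A.~Baldi Antognini and M.~Zagoraiou.
On the almost sure convergence of adaptive allocation procedures.
\emph{Bernoulli}, 21(2):881--908, 2015.

\bibitem[Burnetas and Kanavetas(2012)]{bk12}
A.~Burnetas and O.~Kanavetas.
Adaptive policies for sequential sampling under incomplete information and a
cost constraint.
arXiv:1201.4002, 2012.

\bibitem[Burnetas et~al.(2017)]{bkk17}
A.~Burnetas, O.~Kanavetas, and M.~N. Katehakis.
Asymptotically optimal multi-armed bandit policies under a cost constraint.
\emph{Probability in the Engineering and Informational Sciences},
31(3):284--310, 2017.

\bibitem[Burnetas et~al.(2025)]{bkk25}
A.~Burnetas, O.~Kanavetas, and M.~N. Katehakis.
Optimal data driven resource allocation under multi-armed bandit
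observations.
\emph{Annals of Operations Research}, 2025. doi:10.1007/s10479-025-06554-3.

\bibitem[Chung(2001)]{chung}
K.~L. Chung.
\emph{A Course in Probability Theory}.
Academic Press, third edition, 2001.

\bibitem[Cowan and Katehakis(2015)]{ck15}
W.~Cowan and M.~N. Katehakis.
Asymptotic behavior of minimal-exploration allocation policies: Almost sure,
arbitrarily slow growing regret.
arXiv:1505.02865, 2015.

\bibitem[Lai and Robbins(1985)]{lr85}
T.~L. Lai and H.~Robbins.
Asymptotically efficient adaptive allocation rules.
\emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

\bibitem[Melfi et~al.(2001)]{mpg01}
V.~F. Melfi, C.~Page, and M.~Geraldes.
An adaptive randomized design with application to estimation.
\emph{Canadian Journal of Statistics}, 29(1):107--116, 2001.

\bibitem[Rajchman(1932)]{raj32}
A.~Rajchman.
Zaostrzone prawo wielkich liczb.
\emph{Mathesis Polska}, 6:145--161, 1932.

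\bibitem[Robbins(1952)]{rob52}
H.~Robbins.
Some aspects of the sequential design of experiments.
\emph{Bulletin of the American Mathematical Society}, 58(5):527--535, 1952.

\bibitem[Yang and Zhu(2002)]{yz02}
Y.~Yang and D.~Zhu.
Randomized allocation with nonparametric estimation for a multi-armed bandit
problem with covariates.
\emph{Annals of Statistics}, 30(1):100--121, 2002.

\end{thebibliography}

\end{document}
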